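# Inheriting every shape: optimality of Bernstein approximation and the logarithmic rate of shape preserving regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** A function inherits the geometry of $F$ if none of its derivatives, of any order, has a sign pattern that the corresponding derivative of $F$ lacks. Bernstein polynomials have this property. We prove that no polynomial method with this property, linear or not, converges at a better order. On the Hölder ball of any smoothness $\alpha>0$, the best worst-case uniform error at degree $n$ is of exact order $n^{-\beta/2}$, where $\beta=\min(\alpha,2)$. We then consider regression with $N$ equally spaced design points and normal errors. A modified Bernstein estimate inherits the geometry of an arbitrary regression function with probability tending to one, and its sup-norm risk on the Hölder ball is $O((\log\log N/\log N)^{\beta/2})$. Every estimate that inherits the geometry throughout the ball, with a fixed probability above one half, has maximal risk at least of order $(\log N)^{-\beta/2}$.

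## 1. Introduction

Knowledge about a regression function is often qualitative. A dose response curve increases, a growth curve is sigmoidal, and the expression level of a gene rises and then falls. Each statement describes the signs of a derivative. Chang, Chien, Hsiung, Wen and Wu [2] built priors for such shapes from Bernstein polynomials, because the Bernstein polynomial of a function retains its geometry. The same idea underlies the sieve estimates of Wang and Ghosh [17].

In these methods the statistician names the shape in advance. The Bernstein polynomial itself needs no such instruction, since it preserves all shapes of this kind at once. Its drawback is slow convergence. We ask whether this slowness can be avoided, and whether an estimate can preserve all shapes at once when the function is observed with noise.

Some notation is needed. A *pattern* is a nonempty alternating sequence $w=(w_1,\dots,w_s)$ of signs. A sequence or function *shows* $w$ if it takes these strict signs at $s$ increasing positions. A function $F$ on an interval *has $w$ at order $j$* if, for some $t_0<\dots<t_m$, the sequence of divided differences $F[t_i,\dots,t_{i+j}]$ shows $w$. For $F\in C^j$ this means that $F^{(j)}$ shows $w$.

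We write $G\preceq F$, and say that $G$ *inherits the geometry* of $F$, if for every $j\ge0$ each pattern that $G$ has at order $j$ is one that $F$ has at order $j$. Then $G$ is nonnegative, increasing, concave, unimodal or sigmoidal whenever $F$ is, and it has no more local extremes or inflection points than $F$.

Let $\varphi_{i,n}(t)=\binom ni t^i(1-t)^{n-i}$ and $F_a=\sum_{i=0}^n a_i\varphi_{i,n}$. The choice $a_i=F(i/n)$ gives the Bernstein polynomial $B_nF$. For $\alpha>0$ and $k=\lceil\alpha\rceil-1$, let $\mathcal H_\alpha$ consist of the functions on $[0,1]$ with $|F^{(i)}|\le1$ for $i\le k$ and $|F^{(k)}(s)-F^{(k)}(t)|\le|s-t|^{\alpha-k}$. Throughout, $\beta=\min(\alpha,2)$ and $\|\cdot\|$ is the sup-norm. It is classical (Schoenberg [16], DeVore and Lorentz [5]) that

$$B_nF\preceq F,\qquad \sup_{F\in\mathcal H_\alpha}\|B_nF-F\|\le Cn^{-\beta/2}. \tag{1.1}$$

Our first result, Theorem 1, shows that this order cannot be improved:

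$$\sup_{F\in\mathcal H_\alpha}\ \inf\{\|P-F\|:\deg P\le n,\ P\preceq F\}\asymp n^{-\beta/2}\qquad\text{for every }\alpha>0. \tag{1.2}$$

The closest earlier result is that of Berens and DeVore [1]. They considered *linear* operators into the polynomials of degree $n$ that reproduce linear functions and preserve nonnegativity of every derivative, and showed that these cannot approximate $t^2$ better than at order $1/n$. That argument says nothing about nonlinear methods, which may leave $t^2$ unchanged. Methods that impose a single restriction are in fact much faster. The order $n^{-\alpha}$ is attainable under monotonicity or convexity, and $n^{-\beta}$ under nonnegativity of any one derivative; see Kopotun et al. [11]. By (1.2), this gain disappears when the whole geometry is retained.

Our other results concern the model

$$Y_i=F(i/N)+\epsilon_i,\qquad i=1,\dots,N. \tag{1.3}$$

Suppose the errors are independent $N(0,\sigma^2)$ and fix $0<\gamma<1/2$. Let $\mathcal R_N$ be the minimax value of $E\|\hat F-F\|$ over $\mathcal H_\alpha$, among estimates with $\Pr(\hat F\preceq F)\ge1-\gamma$ for all $F\in\mathcal H_\alpha$. Theorems 2 and 3 give, for large $N$,

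$$c\Big(\frac1{\log N}\Big)^{\beta/2}\le\mathcal R_N\le C\Big(\frac{\log\log N}{\log N}\Big)^{\beta/2}. \tag{1.4}$$

One explicit estimate attains the upper bound for every $\alpha$, and its guarantee on the geometry needs no assumption on $F$. We do not close the $\log\log N$ gap.

Estimates that control the sign changes of one derivative have been studied by Mammen [13], Davies and Kovac [3], Davies, Kovac and Meise [4], Dümbgen and Kovac [8] and Riedel [15]. Feng et al. [9] treat a sigmoidal shape that is known in advance. The rates obtained in this literature are polynomial. Donoho [7] showed that one estimate can be as smooth as $F$ in a whole scale of norms, at the cost of a logarithmic factor. By (1.4), the analogous requirement for shapes can be met, but only at a logarithmic rate, however large $\alpha$ is.

Section 2 proves (1.2) through a lower bound on the width of bell-shaped polynomials. Section 3 constructs the estimate and proves (1.4). Section 4 discusses consequences and limitations. The classical inequalities of Bernstein, Markov and Chebyshev used below can be found in [5].

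## 2. Approximation with inherited geometry

### 2.1. Sign patterns of Bernstein polynomials

The first proposition collects standard consequences of total positivity.

**Proposition 1.** *(i) If $F\in C^j$, then $F$ has $w$ at order $j$ if and only if $F^{(j)}$ shows $w$.*

*(ii) If $F_a$ has $w$ at order $j$, then the sequence $(\Delta^ja_i)_i$ of $j$-th differences shows $w$.*

*(iii) If $G\preceq F$ and $F$ is a polynomial of degree at most $n$, then so is $G$.*

*(iv) Let $b\ge1$ be an integer with $(n+1)b\le N$, and let $a_i=b^{-1}\sum_{l=1}^bF((ib+l)/N)$ for $i=0,\dots,n$. Then $F_a\preceq F$.*

*Proof.* A totally positive kernel does not increase the number of sign changes, and it keeps the order of the signs when their number is unchanged (Karlin [10], Chapter 5). It therefore creates no new pattern.

For $j\ge1$, consecutive divided differences are integrals of $F^{(j)}$ against positive multiples of consecutive B-splines, which form a totally positive kernel ([10], Chapter 10). This gives one implication in (i). For the other, take small disjoint clusters of nodes.

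Statement (ii) follows from total positivity of the Bernstein basis and

$$F_a^{(j)}=\frac{n!}{(n-j)!}\sum_{i=0}^{n-j}\Delta^ja_i\,\varphi_{i,n-j}. \tag{2.1}$$

In (iii), all divided differences of $G$ of order $n+1$ vanish.

For (iv), put $S(l)=\sum_{i=1}^lF(i/N)$. On the nodes $0,1,\dots,N$, the divided differences of $S$ of order $j+1$ are positive multiples of those of $F$ of order $j$. On the nodes $0,b,\dots,(n+1)b$, they are positive multiples of $\Delta^ja_i$. Deleting one node replaces a sequence $(d_i)$ of divided differences by $(\gamma_id_i+(1-\gamma_i)d_{i+1})$ with $0\le\gamma_i\le1$, which creates no new pattern. Now apply (ii). $\square$

### 2.2. The width of a bell-shaped polynomial

A nonnegative polynomial of degree $n$ can concentrate most of its mass on $[-1,1]$ within distance $O(1/n)$ of the origin. We show that the distance must be at least of order $n^{-1/2}$ if its derivatives change sign no more often than those of a normal density.

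**Proposition 2.** *(Bell shape) There is an absolute constant $c_0\in(0,1]$ with the following property. Let $n\ge1$ and let $K\in C^\infty[-1,1]$ be nonnegative. Suppose that $K^{(j)}$ has at most $j$ sign changes for every $j$, and none for $j\ge n$. Then, with $\delta=c_0n^{-1/2}$,*

$$\int_{|x|\le\delta}K\le\int_{\delta<|x|\le1}K. \tag{2.2}$$

We may assume $\int_{-1}^1K=1$. For $j\ge0$ and $y>0$, define

$$\Phi_j(y)=\int_{-1}^1(1+\mathrm ix/y)^{-j-1}K(x)\,dx,\qquad\text{so that }|\Phi_j(y)|\le1 .$$

If $k>j$ and $Z\sim Beta(j+1,k-j)$, the product of $Z$ and an independent $Gamma(k+1)$ variable is $Gamma(j+1)$. Comparing characteristic functions gives

$$\Phi_j(y)=E\,\Phi_k(y/Z). \tag{2.3}$$

The quantity $\Phi_j(y)$ averages the Fourier transform of $K$ over frequencies near $(j+1)/y$. The restriction on $K^{(j)}$ will exclude faster than Gaussian decay on a band of frequencies, and (2.3) will let us join the bands of different orders.

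The first lemma uses a device of Kwaśnicki and Simon [12], who studied bell-shaped functions on the whole line by multiplying $K^{(j)}$ by the polynomial that vanishes at its sign changes. On an interval there is an additional polynomial term. We handle it by a special case of the factorization of Dijksma et al. [6], which we prove directly.

**Lemma 1.** *Let $j\ge1$ and suppose $K^{(j)}$ has at most $j$ sign changes. Then*

$$|\Phi_j(y)|=g(y)\,e^{-U(y)}\,|A(\arctan y)|,\qquad U(y)=\frac12\sum_{l=1}^j\log\Big(1+\frac{x_l^2}{y^2}\Big),$$

*where $x_l\in[-1,1]$, the function $g$ is positive and nondecreasing, $g(y)/y^2$ is nonincreasing, and $A$ is a $\pi$-periodic trigonometric polynomial of degree at most $2j$ with $A(-\theta)=\overline{A(\theta)}$. If $K^{(j)}$ has no sign change, all $x_l$ may be taken equal to $1$.*

*Proof.* Place one $x_l$ at each sign change of $K^{(j)}$ and the remaining ones at $1$. With $Q(x)=(1-x^2)^j\prod_l(x-x_l)$, the function $QK^{(j)}$ has constant sign. Put $G(z)=\int K(x)(z-x)^{-j-1}dx$ for nonreal $z$. Since $Q$ vanishes to order at least $j$ at $\pm1$, integration by parts gives

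$$j!\,Q(z)G(z)=\int K(x)\,\partial_x^j\frac{Q(z)-Q(x)}{z-x}\,dx+(-1)^j\int\frac{Q(x)K^{(j)}(x)}{z-x}\,dx .$$

Hence $\pm Q(z)G(z)=R_0(z)+\int(z-x)^{-1}d\nu(x)$, where $R_0$ is a real polynomial of degree at most $2j-1$ and $\nu$ is a finite nonnegative measure on $[-1,1]$.

Approximate $\nu$ weakly by measures $\nu_M$ with positive masses at points $b_1<\dots<b_M$ of $[-1,1]$. The function $f_M=R_0+\int(z-x)^{-1}d\nu_M$ has a zero $a_l$ in each interval $(b_l,b_{l+1})$. Thus

$$f_M(z)=R_M(z)\,\frac{\prod_{l<M}(z-a_l)}{\prod_{l\le M}(z-b_l)}$$

for a real polynomial $R_M$ of degree at most $2j$. By interlacing, the fraction has positive residues, and they sum to one. It therefore equals $\int(z-x)^{-1}d\pi_M$ for a probability measure $\pi_M$ on $[-1,1]$.

Along a subsequence, $\pi_M$ converges weakly to a probability measure $\pi_\infty$. The function $D(z)=\int(z-x)^{-1}d\pi_\infty$ has no nonreal zero. So $R_M$ converges off the real line, and $QG=RD$ for a real polynomial $R$ of degree at most $2j$.

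We have $|\Phi_j(y)|=y^{j+1}|G(\mathrm iy)|$ and $|Q(\mathrm iy)|=(1+y^2)^jy^je^{U(y)}$. The formula follows with

$$g(y)=y|D(\mathrm iy)|,\qquad A(\theta)=R(\mathrm i\tan\theta)\cos^{2j}\theta .$$

Finally, $y|D'(\mathrm iy)|\le\int y(x^2+y^2)^{-1}d\pi_\infty\le|D(\mathrm iy)|$. Hence $0\le d\log g/d\log y\le2$. $\square$

**Lemma 2.** *Let $A$ be a $\pi$-periodic trigonometric polynomial of degree at most $2j$ with $A(-\theta)=\overline{A(\theta)}$.*

*(i) If $\rho>0$ and $|A(\arctan y)|\le1$ for all $y\ge\rho$, then $\|A\|\le e^{2j\rho}$.*

*(ii) Suppose $\|A\|\le1$, $\theta_0>0$ and $|A(\theta_0)|\ge e^{-B}$. Let $I\subset[0,\theta_0]$ be a closed interval of length $\eta\theta_0>0$. Then $\max_I|A|\ge(\eta/15)^M$ for every integer $M\ge\max(2,B+1,15j\theta_0)$.*

*Proof.* (i) The function $|A|^2$ is a polynomial of degree at most $4j$ in $\cos\theta$. It is bounded by one for $|\cos\theta|\le(1+\rho^2)^{-1/2}$. Chebyshev's bound on the growth of polynomials gives $\|A\|^2\le(\sqrt{1+\rho^2}+\rho)^{4j}\le e^{4j\rho}$.

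(ii) Let $L$ be the algebraic polynomial interpolating $A$ at $M$ equally spaced points of $I$, including its endpoints. Bernstein's inequality gives $\|A^{(M)}\|\le(2j)^M$, so

$$|A(\theta_0)-L(\theta_0)|\le(2j\theta_0)^M/M!\le e^{-M}.$$

Since $e^{-B}\ge2e^{-M}$, we get $|L(\theta_0)|\ge e^{-M}$. The absolute values of the Lagrange basis polynomials at $\theta_0$ sum to at most $(2(M-1)/\eta)^{M-1}/(M-1)!\le(2e/\eta)^M$. The claim follows because $2e^2<15$. $\square$

For an integer $j$ and a real $\lambda>1$, say that $\mathcal P(j,\lambda)$ holds if

$$j\ge\lambda^4\qquad\text{and}\qquad|\Phi_j(y)|\ge\exp(-j\lambda^{-4})\ \text{ for some }0<y\le\lambda^{-6}.$$

The next lemma passes to a higher order while nearly conserving $j\lambda^{16}$.

**Lemma 3.** *There are absolute constants $C_1\ge1$ and $\Lambda$ with the following property. Suppose $\lambda\ge\Lambda$, $\mathcal P(j,\lambda)$ holds, and $K^{(j)}$ has at most $j$ sign changes. Then $K^{(j)}$ changes sign, and $\mathcal P(k,\mu)$ holds for*

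$$k=\lceil j\lambda^{8/5}\rceil,\qquad\mu=\lambda^{9/10}/(1+C_1/\lambda).$$

*Proof.* All constants here are absolute, and $\lambda$ is large. Let $y_0$ be the point given by $\mathcal P(j,\lambda)$. Put $h=j\lambda^{-4}\ge1$ and $\rho=\lambda y_0$. Then $\rho\le1$ and $j\rho\le h/\lambda$.

*Step 1: normalization.* Apply Lemma 1. Since $|\Phi_j|\le1$, $g$ is nondecreasing and $U$ is nonincreasing, we have $|A(\arctan y)|\le e^{U(\rho)}/g(\rho)$ for $y\ge\rho$. By Lemma 2(i), the function $\tilde A=g(\rho)e^{-U(\rho)-2j\rho}A$ satisfies $\|\tilde A\|\le1$. Moreover,

$$|\Phi_j(y)|=e^{2j\rho}\cdot\frac{g(y)}{g(\rho)}\cdot e^{-(U(y)-U(\rho))}\cdot|\tilde A(\arctan y)|. \tag{2.4}$$

At $y=y_0$ each of the last three factors is at most one. With $B=h(1+2/\lambda)$ and $\theta_0=\arctan y_0$, it follows that

$$U(y_0)-U(\rho)\le B,\qquad|\tilde A(\theta_0)|\ge e^{-B}. \tag{2.5}$$

If $K^{(j)}$ had no sign change, we could take all $x_l=1$. Then $U(y_0)-U(\rho)\ge(j/2)\log(\lambda^2/2)>B$, contrary to (2.5). This proves the first assertion.

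*Step 2: a higher frequency.* Apply Lemma 2(ii) to $\tilde A$, with $I$ the image of $[y_0/(\lambda+1),y_0/\lambda]$ under $\arctan$. Here $\eta\ge1/(2\lambda(\lambda+1))$, and we may take $M\le Ch$ because $j\theta_0\le h$. We obtain $y_1\in[y_0/(\lambda+1),y_0/\lambda]$ with

$$|\tilde A(\arctan y_1)|\ge\exp(-Ch\log\lambda).$$

As $U$ is a concave function of $y^{-2}$, (2.5) gives

$$U(y_1)-U(\rho)\le\frac{y_1^{-2}-\rho^{-2}}{y_0^{-2}-\rho^{-2}}\,B\le\frac{(\lambda+1)^2}{1-\lambda^{-2}}\,B .$$

Also $g(y_1)/g(\rho)\ge(y_1/\rho)^2\ge(\lambda(\lambda+1))^{-2}$. Substituting these three bounds in (2.4), we find

$$|\Phi_j(y_1)|\ge e^{1-H},\qquad\text{where }H=\lambda^2h(1+C_2/\lambda)\text{ and }y_1\le\lambda^{-7}. \tag{2.6}$$

*Step 3: a higher order.* The variable $Z$ in (2.3) is the $(j+1)$-th smallest of $k$ independent uniform variables. Put $z_0=(1-2/\lambda)j/k$. Chernoff's bound gives

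$$\Pr(Z\le z_0)\le\Pr\{Binomial(k,z_0)\ge j\}\le e^{j\{2/\lambda+\log(1-2/\lambda)\}}\le e^{-2j/\lambda^2}\le e^{-H}.$$

By (2.3), (2.6) and $|\Phi_k|\le1$, there is $y_2\le y_1/z_0$ with $|\Phi_k(y_2)|\ge e^{-H}$. Here $y_1/z_0\le\lambda^{-27/5}(1+C_3/\lambda)$. Take $C_1=\max(1,C_2,C_3)$. Then $y_2\le\mu^{-6}$ and

$$k\mu^{-4}\ge j\lambda^{-2}(1+C_1/\lambda)\ge H\ge1 .$$

Thus $\mathcal P(k,\mu)$ holds. $\square$

*Proof of Proposition 2.* Suppose (2.2) fails. Then $K$ gives mass more than $1/2$ to $[-\delta,\delta]$, so

$$\operatorname{Re}\Phi_0(\delta)=\int\frac{K(x)}{1+x^2/\delta^2}\,dx>\frac14 .$$

Put $\lambda_*=\max(\Lambda,2^{10},100C_1)$, $\lambda_0=(32\delta)^{-1/10}$ and $j_0=\lceil3\lambda_0^4\rceil$. If $c_0$ is small, then $\lambda_0\ge\lambda_*$.

A $Beta(1,j_0)$ variable is at most $1/(8j_0)$ with probability at most $1/8$. By (2.3), there is $y\le8j_0\delta\le\lambda_0^{-6}$ with $|\Phi_{j_0}(y)|\ge1/8>e^{-3}$. Hence $\mathcal P(j_0,\lambda_0)$ holds.

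Apply Lemma 3 repeatedly to obtain pairs $(j_l,\lambda_l)$, as long as $\lambda_l\ge\lambda_*$. Since $\lambda_{l+1}\le\lambda_l/2$, there is a last index $m$ with $\lambda_m\ge\lambda_*$, and $\sum_{l\le m}1/\lambda_l\le2/\lambda_*$. At each step,

$$j_{l+1}\lambda_{l+1}^{16}\ge j_l\lambda_l^{16}(1+C_1/\lambda_l)^{-16}.$$

Therefore

$$j_m\lambda_m^{16}\ge e^{-32C_1/\lambda_*}j_0\lambda_0^{16}\ge\lambda_0^{20}=(32\delta)^{-2}.$$

Because $\lambda_{m+1}<\lambda_*$, we have $\lambda_m\le(2\lambda_*)^{10/9}$. So $j_m\ge c\delta^{-2}=cn/c_0^2$ for an absolute $c>0$. If $c_0^2\le c$, then $j_m\ge n$. But $K^{(j_m)}$ changes sign by Lemma 3, which contradicts the hypothesis. $\square$

### 2.3. Optimality of Bernstein polynomials

**Theorem 1.** *(i) (Hölder classes) For every $\alpha>0$ there are $c,C>0$ such that, for all $n\ge1$,*

$$cn^{-\beta/2}\le\sup_{F\in\mathcal H_\alpha}\ \inf\{\|P-F\|:\deg P\le n,\ P\preceq F\}\le Cn^{-\beta/2}.$$

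*If $\alpha\ge2$, the same holds in the $L_1$-norm.*

*(ii) (A fixed function) Let $F(t)=(t-1/2)_+^k$ for an integer $k\ge2$. Every polynomial $P\preceq F$ of degree at most $n$ satisfies $\int_0^1|P-F|\ge c_k/n$, where $c_k>0$.*

*Proof.* The upper bound is (1.1). For the lower bounds we work on $[-2,2]$, using $x=4t-2$.

Let $\phi_s$ be the $N(0,s^2)$ density. For an integer $r\ge1$, put $W_0(x)=x_+^{r-1}/(r-1)!$, which is a unit step when $r=1$, and $W_s=W_0*\phi_s$. Then $W_s^{(r)}=\phi_s$, and $\phi_s^{(j)}$ has $j$ sign changes on the line.

Take $\delta=c_0n^{-1/2}$ and $s=\delta/4$. Let $P\preceq W_s$ have degree at most $n$. By Proposition 1(i), $K=P^{(r)}$ is nonnegative on $[-2,2]$ and satisfies the hypotheses of Proposition 2.

Fix a smooth $\chi$ with compact support in $(-2,2)$, with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Define

$$\psi_1(x)=\chi(x)-2\chi(2x/\delta),\qquad\psi_2(x)=(2x^2/\delta^2-1)\chi(x).$$

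Both functions are at least $-1$ for $|x|\le\delta$, at least $1$ for $\delta<|x|\le1$, and nonnegative for $|x|>1$. Hence (2.2) gives $\int\psi_lK\ge0$ for $l=1,2$. On the other hand,

$$\int\psi_1\phi_s\le1-2\Pr(|N(0,1)|\le2)<-\frac12,\qquad\int\psi_2\phi_s\le\frac{2s^2}{\delta^2}-1<-\frac12 .$$

Integrating by parts, we get $|\int\psi_l^{(r)}(P-W_s)|\ge1/2$. Since $\int|\psi_1^{(r)}|\le C_r\delta^{1-r}$ and $\|\psi_2^{(r)}\|\le C_r\delta^{-2}$, this yields

$$\|P-W_s\|\ge c_r\delta^{r-1},\qquad\int_{-2}^2|P-W_s|\ge c_r\delta^2. \tag{2.7}$$

If $\alpha<2$, take $r=\lceil\alpha\rceil$ and $\kappa=\alpha-r+1$. If $\alpha\ge2$, take $r=\lceil\alpha\rceil+1$ and $\kappa=0$. The derivative $W_s^{(r-1)}$ is a distribution function with Lipschitz constant at most $1/s$, and the lower derivatives are bounded on $[-2,2]$ uniformly in $s\le1$. So, for a small $c_\alpha>0$ not depending on $n$,

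$$F_n^*(t)=c_\alpha s^\kappa W_s(4t-2)\quad\text{satisfies}\quad2F_n^*\in\mathcal H_\alpha. \tag{2.8}$$

For $\alpha<2$, the first bound in (2.7) gives an error of at least $cn^{-\alpha/2}$ at $F_n^*$. For $\alpha\ge2$, the second gives an $L_1$-error of at least $c/n$. This proves (i).

For (ii), take $r=k+1$. A pattern that $W_0$ has at some order is shared by $W_s$ for all small $s$, since $W_s\to W_0$ pointwise. Thus Proposition 2 applies to $P^{(r)}$ whenever $P\preceq W_0$. Repeat the argument for $\psi_2$, with $\int\psi_2\phi_s$ replaced by $\psi_2(0)=-1$. $\square$

## 3. Regression with inherited geometry

By Proposition 1(iv), the Bernstein polynomial of the expected block means inherits the geometry of $F$. Arbitrarily small noise can destroy this property, because a derivative may have multiple zeros or vanish identically. We treat multiple zeros by a slight smoothing, and vanishing derivatives by reducing the degree.

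### 3.1. Stability of sign patterns

For $c>0$ define

$$T_cp(t)=c\int_0^1p(tu)u^{c-1}du .$$

This operator multiplies $t^l$ by $c/(c+l)$. For polynomials $p$ we therefore have

$$p=T_cp+\frac tc\,(T_cp)',\qquad(T_cp)^{(j)}=\frac c{c+j}\,T_{c+j}\big(p^{(j)}\big). \tag{3.1}$$

A pattern that survives repeated application of $T_c$ was present in $p$ with a definite margin. It is essential below that the exponent in this margin is linear in the degree of $p$.

**Proposition 3.** *(Margin) Let $n\ge3$ and $n^4\le c\le2n^4$, and let $p$ be a polynomial of degree at most $m\le n$. If $T_c^np$ shows $w=(w_1,\dots,w_s)$ on $[n^{-3},1-n^{-3}]$, then there are $y_1<\dots<y_s$ in $[0,1]$ with*

$$w_l\,p(y_l)\ge\tfrac12n^{-14m}\|p\|,\qquad l=1,\dots,s .$$

*Proof.* Put $q_i=T_c^{n-i}p$, so that $q_n=p$ and $q_{i+1}=q_i+tq_i'/c$. Call a component of $\{t\in[0,1]:q_i(t)\ne0\}$ a *lobe* of $q_i$. If $t$ maximizes $|q_i|$ on a lobe, then $q_{i+1}(t)/q_i(t)\ge1$. Indeed, $tq_i'(t)=0$ unless $t=1$, and in that case $q_i'(1)q_i(1)\ge0$.

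Start from the points at which $q_0$ shows $w$. Move each point to a maximizer of $|q_0|$ on its lobe, then to a maximizer of $|q_1|$ on the lobe of $q_1$ containing it, and so on up to $q_n$. Signs are retained. Neighboring points have opposite signs and so lie in different lobes, which means that their order is retained too.

Each point thus produces a chain of lobes $I_0,\dots,I_n$, in which consecutive lobes intersect and $\max_{I_i}|q_i|$ is nondecreasing. We claim that one of $I_0,\dots,I_m$ has length at least $n^{-12}$.

Otherwise the closure $J$ of their union is an interval of length at most $(n+1)n^{-12}$, contained in $[n^{-3}/2,1-n^{-3}/2]$. Each of $q_0,\dots,q_m$ then vanishes somewhere in $J$. The interval $\log J$ has length $\ell\le2(n+1)n^{-9}$.

The function $f(u)=e^{cu}q_0(e^u)$ satisfies $f^{(i)}(u)=c^ie^{cu}q_i(e^u)$ for $i\le m$. So each of $f,\dots,f^{(m)}$ vanishes somewhere in $\log J$. With $M=\max_{\log J}|f^{(m+1)}|$, it follows that $|f^{(i)}|\le\ell^{m+1-i}M$ there. The differential equation $\prod_{l=0}^m(d/du-c-l)f=0$ now gives

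$$M\le\{(1+\ell(c+m))^{m+1}-1\}M\le(e^{1/2}-1)M,$$

because $(m+1)\ell(c+m)\le6(n+1)^2n^{-5}\le1/2$. Thus $M=0$ and $q_0\equiv0$, which is impossible. This proves the claim.

For a lobe $I_i$ of length at least $n^{-12}$, Chebyshev's growth bound gives

$$\max_{I_i}|q_i|\ge(4n^{12})^{-m}\|q_i\|\ge n^{-14m}\|q_i\| .$$

Markov's inequality gives $\|p\|\le(1+2m^2/c)^n\|q_i\|\le2\|q_i\|$. Hence $\max_{I_n}|p|\ge\frac12n^{-14m}\|p\|$ for every chain. $\square$

### 3.2. The estimate

**Algorithm 1.** (*Bernstein estimate with inherited geometry*)

Let $n$ be the largest positive integer with $n^{16n+28}\le N^{1/4}$, so that $n\sim\log N/(64\log\log N)$. If $n<3$, set $\hat F=0$. Otherwise proceed as follows.

1. Put $b=\lfloor N/(n+1)\rfloor$ and $\hat a_i=b^{-1}\sum_{l=1}^bY_{ib+l}$ for $i=0,\dots,n$.
2. Find the smallest integer $d\ge0$ with $\|F_{\hat a}^{(d)}\|\le n^{-14(d+1)}$. Necessarily $d\le n+1$.
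3. Let $p$ be the Taylor polynomial of $F_{\hat a}$ at $0$ of degree $d-1$, with $p=0$ if $d=0$.
4. Set $\hat F(t)=(T_{n^4}^{\,n}p)\big(n^{-3}+(1-2n^{-3})t\big)$.

The algorithm uses no information about the shape, the smoothness or the noise level.

**Theorem 2.** *Suppose the errors in (1.3) are uncorrelated, with mean zero and variance at most $\sigma^2$.*

*(i) (Geometry) For every function $F:[0,1]\to\mathbb R$,*

$$\Pr(\hat F\preceq F)\ge1-2\sigma^2(n+1)^2N^{-1/2}.$$

*(ii) (Risk) If $F$ is continuous, then $E\|\hat F-F\|\to0$. For every $\alpha>0$ there is $C=C(\alpha,\sigma)$ such that, for large $N$,*

$$\sup_{F\in\mathcal H_\alpha}E\|\hat F-F\|\le C(\log\log N/\log N)^{\beta/2}.$$

*Proof.* The zero function has no patterns, so we may assume $n\ge3$. Put $a_i=E\hat a_i$ and $\xi=\max_i|\hat a_i-a_i|$. Then

$$E\xi^2\le(n+1)\sigma^2/b\le2\sigma^2(n+1)^2/N. \tag{3.2}$$

(i) By (3.2) and Proposition 1(iv), it suffices to prove $\hat F\preceq F_a$ when $\xi\le N^{-1/4}$. Write $R=n^{14}$.

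For $j\ge d$ we have $\hat F^{(j)}=0$, so fix $j<d$. By (2.1),

$$\|F_{\hat a}^{(j)}-F_a^{(j)}\|\le(2n)^j\xi\le n^{2n}n^{-16n-28}=R^{-n-2}\le R^{-d-1}.$$

Taylor's formula gives $\|p^{(j)}-F_{\hat a}^{(j)}\|\le R^{-d-1}$. Minimality of $d$ gives $\|F_{\hat a}^{(j)}\|>R^{-j-1}$. Consequently,

$$\|p^{(j)}-F_a^{(j)}\|\le2R^{-d-1},\qquad\|p^{(j)}\|\ge\tfrac12R^{-j-1}. \tag{3.3}$$

Suppose $\hat F^{(j)}$ shows $w$. By (3.1), $T_{n^4+j}^{\,n}(p^{(j)})$ shows $w$ on $[n^{-3},1-n^{-3}]$. Apply Proposition 3 to $p^{(j)}$, with $m=d-1-j$. It gives increasing points $y_l$ with

$$w_l\,p^{(j)}(y_l)\ge\tfrac14R^{-m-j-1}=\tfrac14R^{-d}>2R^{-d-1}.$$

By (3.3), $F_a^{(j)}$ shows $w$ at the same points. This proves (i).

(ii) We have $\|T_cq-q\|\le\|q'\|/c$ and $\|(T_cq)'\|\le\|q'\|$. Hence $\|\hat F-p\|\le2n^{-3}\|p'\|\le4\|p\|/n$, by Markov's inequality. Also $\|p-F_a\|\le R^{-1}+\xi$ and $\|F_a\|\le\|F\|$. With (3.2), these bounds give

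$$E\|\hat F-F_a\|\le C(1+\sigma+\|F\|)/n .$$

The polynomial $F_a$ is the average over $l=1,\dots,b$ of $B_n(F\circ L_l)$, where $L_l(t)=(l+nbt)/N$. Each $L_l$ maps $[0,1]$ into itself and satisfies $|L_l(t)-t|\le2/n$. So $\|F_a-F\|\to0$ for continuous $F$. For $F\in\mathcal H_\alpha$, (1.1) gives

$$\|F_a-F\|\le Cn^{-\beta/2}+Cn^{-\min(\alpha,1)}\le2Cn^{-\beta/2}.$$

The choice of $n$ gives the stated rate. $\square$

### 3.3. A lower bound for all estimates

**Theorem 3.** *Suppose the errors in (1.3) are independent $N(0,\sigma^2)$ with $\sigma>0$. Let $\alpha>0$ and $0<\gamma<1/2$. There is $c>0$ such that, for all large $N$, every possibly randomized estimate $\tilde F$ with*

$$\Pr\nolimits_F(\tilde F\preceq F)\ge1-\gamma\qquad\text{for all }F\in\mathcal H_\alpha \tag{3.4}$$

*satisfies $\sup_{F\in\mathcal H_\alpha}E_F\|\tilde F-F\|\ge c(\log N)^{-\beta/2}$. If $\alpha\ge2$, the same holds in the $L_1$-norm.*

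*Proof.* We show that the function $F_n^*$ in (2.8) is statistically indistinguishable from a polynomial of degree $n$, when $n$ is a large multiple of $\log N$.

Recall that $s=c_0n^{-1/2}/4$, and put $\tau=ns^2/9=c_0^2/144$. The function $W_s$ is entire, with

$$|W_s(x+\mathrm iy)|\le W_s(x)e^{y^2/(2s^2)}.$$

Consider the ellipse with foci $\pm2$ and semiminor axis $2\sinh\tau\le3\tau$. On it, $|W_s|\le Ce^{n\tau/2}$. The $k$-th Chebyshev coefficient of $W_s$ on $[-2,2]$ is therefore at most $Ce^{n\tau/2-k\tau}$ in absolute value.

Let $\Pi$ be the Chebyshev partial sum of $F_n^*$ of degree $n$. By Markov's inequality,

$$\max_{i\le r}\|(F_n^*-\Pi)^{(i)}\|\le Cn^{2r}e^{-n\tau/2}.$$

Take $n=\lceil4\tau^{-1}\log N\rceil$. For large $N$ the right side is at most $1/N$. Since $r\ge\lceil\alpha\rceil$, (2.8) shows that $\Pi\in\mathcal H_\alpha$. By Pinsker's inequality, the laws of the data under $F_n^*$ and $\Pi$ are at total variation distance at most $1/(2\sigma\sqrt N)$.

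Apply (3.4) at both functions. Under $F_n^*$, with probability at least $1-2\gamma-o(1)$, we have both $\tilde F\preceq F_n^*$ and $\tilde F\preceq\Pi$. On this event $\tilde F$ is a polynomial of degree at most $n$, by Proposition 1(iii). The proof of Theorem 1 then gives $\|\tilde F-F_n^*\|\ge cn^{-\beta/2}$, and the same bound in the $L_1$-norm when $\alpha\ge2$. $\square$

**Remarks.** (a) Theorem 3 does not depend on the fact that $\preceq$ forces a polynomial to be estimated by a polynomial. Suppose we require only that, at each order, $\tilde F$ has no more sign changes than $F$. On the event in the proof, the divided differences of $\tilde F$ of each order $j\ge n$ then have one sign, so $\tilde F\in C^\infty(0,1)$ (Popoviciu [14]). Its $r$-th derivative also has one sign. If that derivative is nonnegative, Proposition 2 gives (2.7) as before. If it is nonpositive, the test function $\chi$ gives (2.7).

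(b) In the proof of Proposition 2, the quantity $j_l\lambda_l^{16}$ is nonincreasing, so all the orders $j_l$ are $O(n)$. Theorem 3 therefore remains true if patterns are compared only at orders up to $C\log N$, for a suitable constant $C$.

## 4. Discussion

The slow convergence of Bernstein polynomials is often regarded as a defect of that particular construction. Theorem 1 shows that it is shared by every polynomial method that retains the whole geometry. Theorems 2 and 3 show that the geometry can also be retained from noisy data, and that a modified Bernstein estimate is optimal for this task up to a factor $(\log\log N)^{\beta/2}$.

There is a consequence for Bayesian inference. One might try to avoid naming the shape by mixing priors like those of [2] over all shapes. A posterior draw is a randomized estimate. So, whatever the prior, if the expected posterior probability of $\{G:G\preceq F\}$ is at least $1-\gamma>1/2$ throughout $\mathcal H_\alpha$, the proof of Theorem 3 shows that the posterior cannot contract uniformly faster than $(\log N)^{-\beta/2}$. This limitation does not apply to inference under a shape that is specified in advance.

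Several questions remain open. We do not know whether the $\log\log N$ factor in (1.4) is necessary. For $\alpha<2$, the matching lower bounds are proved only in the sup-norm. The constants in Algorithm 1 were chosen to keep the proof short and are far too conservative for practical use.
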